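\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\EB}{\mathsf{EB}}
\newcommand{\SC}{\mathsf{SC}}

\begin{document}
\title{Constant competitive energy efficient scheduling of i.i.d.\ packet arrivals for a common deadline with and without i.i.d.\ fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly arriving data has to be delivered over a slotted Gaussian channel by a common deadline, using the least expected energy. The number of packets is not known in advance, and data can arrive in every slot, including the last. Suppose that the per-slot arrivals are i.i.d., that the channel gains are i.i.d.\ and independent of the arrivals, and that both distributions are known. An online algorithm is shown to use at most an absolute constant times the expected energy of the offline optimum, which knows all arrivals and gains. The constant does not depend on the two distributions, the deadline, or the signal-to-noise ratio. The value proved is large ($1.3\times10^5$), and the best possible value is at least $2$. Without fading, a ratio of $6$ is obtained, and an algorithm that knows only the deadline has ratio at most $250$ for every exchangeable arrival sequence. No constant is possible if the arrivals may be non-identically distributed, if either process may be stationary Markov, if the arrivals may depend on the gains, or if a general convex cost replaces the Shannon formula.
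\end{abstract}

\section{Introduction}

A transmitter saves energy by sending slowly and by waiting for a good channel. Under a deadline both are gambles, since postponed data may collide with a later burst of traffic or with a run of deep fades. Energy is exponential in the rate, so a lost gamble can be very expensive. We ask how much energy is lost by not knowing the future.

The standard formulation, due to Uysal-Biyikoglu, Prabhakar and El Gamal \cite{upe}, has packets that arrive at random and share one deadline. Fading was added in \cite{uep}, and energy harvesting in \cite{gzn,bu}. The offline optimum, which knows the whole input, is a form of water-filling and is well understood. The online schedules proposed in these papers are compared with it mainly by simulation. For a single packet that is present from the start, optimal and approximate causal policies over fading channels are studied in \cite{fmt,lj1}, and asymptotically optimal ones in \cite{lj2}.

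Deshmukh and Vaze \cite{dv} proved a guarantee for the channel without fading. If the number of packets $P$ is known, their algorithm is $(1+\log P)$-competitive for arbitrary arrival times. They also showed that if $P$ is unknown, the competitive ratio is exponential in the packet size. As we will see, this persists when $P$ is random with a known distribution.

Fading is a second obstacle. At low rates, sending one packet amounts to choosing the cheapest of $n$ slots online. This is the cost minimization version of the prophet inequality, which has no distribution-free constant even for i.i.d.\ costs \cite{ehlm,lm}. Positive results restrict the costs \cite{lm,qvw,lw}, or give the online player extra choices or extra draws \cite{abf,ab}. The closest distribution-free result that we know is that of Disser et al.\ \cite{disser}, where one unit of demand per period is covered in advance by contracts with i.i.d.\ linear prices. That model has neither random demand nor a nonlinear cost.

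In this paper, we show that both obstacles disappear in the basic stochastic model. Let time be slotted, and let the arrivals and the gains be two independent i.i.d.\ sequences with known distributions. Our main result (Theorem \ref{thm:main}) is an online algorithm that always meets the deadline, and whose expected energy is at most an absolute constant times that of the offline optimum. The optimal causal policy of dynamic programming therefore has the same guarantee. We know of no earlier bound for this model that is uniform in the distributions and the deadline. Our constant, $1.3\times10^5$, is not optimized.

Without fading, a one-line algorithm has ratio $6$ (Theorem \ref{thm:six}). The same algorithm, run on the empirical distribution, has ratio at most $250$ for every exchangeable arrival sequence (Theorem \ref{thm:exch}). For example, an adversary may choose the number and the sizes of the packets and reveal neither, as long as each packet falls in an independent, uniformly random slot.

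We then show that none of the independence and identical distribution hypotheses of the main result can simply be dropped, and that the result fails for general convex costs (Theorem \ref{thm:lower}). In particular, with stationary Markov arrivals the best ratio grows linearly with the deadline. We close with a consequence for grid plus harvested energy. All our guarantees concern expected energy, so they are not comparable with the worst case guarantee of \cite{dv}.

\section{Model}

There are $n$ slots, and the deadline is the end of slot $n$. At the start of slot $t$, packets containing $X_t\ge0$ nats in total arrive, and the transmitter learns $X_t$ and the inverse channel gain $c_t\in(0,\infty)$. By the Shannon formula, sending $s$ nats in slot $t$ takes energy
$$c_t(e^{s}-1).$$
Bandwidth, slot length and noise power are absorbed in the units. Logarithms are natural, and $x^+=\max(x,0)$. \emph{No fading} means $c_t=1$ for all $t$.

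A packet may be split across slots. Rates $s_t\ge0$ are feasible if the backlog $q_t=\sum_{i\le t}(X_i-s_i)$ is nonnegative for all $t$, and $q_n=0$. An online algorithm knows $n$, chooses $s_t$ from $(X_i,c_i)_{i\le t}$, and must be feasible for every realization. The offline algorithm $\OPT$ chooses the cheapest feasible rates after seeing the whole input.

\begin{definition}
Let $E_{\ALG}$ be the expected total energy of algorithm $\ALG$. The algorithm has competitive ratio at most $C$ for a class of input distributions if $E_{\ALG}\le C\,E_{\OPT}$ throughout the class.
\end{definition}

\begin{assumption}\label{asm}
The $X_t$ are i.i.d., the $c_t$ are i.i.d., the two sequences are independent, and both distributions are known.
\end{assumption}

We write $\mu=\E X_1$ and $F(\lambda)=\PP(c_1\le\lambda)$.

\begin{remark}\label{rem:finite}
The data of the last slot cannot be postponed, so $E_{\OPT}\ge\E[c_n(e^{X_n}-1)]$. Hence, if the pairs $(X_t,c_t)$ are identically distributed, sending all data on arrival has ratio at most $n$. In our upper bounds we take this expectation to be positive and finite, since otherwise there is nothing to prove. Under Assumption \ref{asm} this requires $\E c_1<\infty$. That holds for Rayleigh fading with diversity at least two. With single antenna Rayleigh fading even $E_{\OPT}$ is infinite.
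\end{remark}

\section{Optimal Offline Algorithm}

We use a classical identity of Kac \cite{kac} (see also Spitzer \cite{spitzer}), and recall its short proof.

\begin{lemma}\label{lem:kac}
Let $D_1,\dots,D_N$ be exchangeable with $\E D_1^+<\infty$. Let $S_k=D_1+\dots+D_k$ and $W_k=\max_{0\le l\le k}S_l$. Then
$$\E W_k-\E W_{k-1}=\E(S_k/k)^+,$$
and this quantity is nonincreasing in $k$.
\end{lemma}
\begin{IEEEproof}
If $S_k\le0$, then $W_k=W_{k-1}$. If $S_k>0$, then $W_k=D_1+W'_{k-1}$, where $W'_{k-1}$ is formed from $D_2,\dots,D_k$. The event $\{S_k>0\}$ is symmetric in $D_1,\dots,D_k$. On this event, therefore, $W'_{k-1}$ has the same mean as $W_{k-1}$, and $D_1$ has the same mean as $S_k/k$. This gives the identity. Monotonicity follows from Jensen's inequality, as $S_k/k$ is the mean of the $k$ averages that omit one term.
\end{IEEEproof}

At \emph{water level} $\lambda>0$, slot $t$ carries $r_t(\lambda)=(\log(\lambda/c_t))^+$ nats and uses energy $(\lambda-c_t)^+$. Direct integration gives, for $s\ge0$,
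\begin{equation}\label{eq:layer}
c_t(e^s-1)=\int_0^\infty (s-r_t(\lambda))^+\,d\lambda .
\end{equation}
Define
$$S_k(\lambda)=\sum_{t=1}^k\big(X_t-r_t(\lambda)\big),\qquad
w_k=\frac1k\int_0^\infty\E\,S_k(\lambda)^+\,d\lambda,\qquad
\Gamma=\sum_{k=1}^n w_k .$$
By \eqref{eq:layer}, $w_1=\E[c_1(e^{X_1}-1)]$, and with no fading
\begin{equation}\label{eq:wstatic}
w_k=\E\,e^{(X_1+\dots+X_k)/k}-1 .
\end{equation}

\begin{lemma}\label{lem:opt}
If the pairs $(X_t,c_t)$ are exchangeable, then $w_1\ge w_2\ge\dots\ge w_n$ and $E_{\OPT}\ge\Gamma$.
\end{lemma}
\begin{IEEEproof}
Feasible rates satisfy $\sum_{t>n-k}s_t\ge\sum_{t>n-k}X_t$ for every $k$. Hence
$$\sum_{t=1}^n(s_t-r_t(\lambda))^+\ge\max_{0\le k\le n}\sum_{t>n-k}\big(X_t-r_t(\lambda)\big).$$
By Lemma \ref{lem:kac}, the right side has mean $\sum_k\E(S_k(\lambda)/k)^+$, and the terms of this sum are nonincreasing. Integrate over $\lambda$ and use \eqref{eq:layer}.
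\end{IEEEproof}

All our upper bounds are proved against $\Gamma$.

\section{No Fading}

\subsection{Online Algorithm $\EB$}

The algorithm of \cite{dv} acts as if the remaining packets will arrive evenly spaced. We keep this idea. As the amount of remaining data is unknown, we pretend that each future slot will bring $a_t$ nats, where $a_t$ is an effective bandwidth \cite{kelly} that becomes more pessimistic near the deadline. Similar fractional moments, of the channel gain, are used in \cite{lj1}.

Let $k_t=n-t+1$ be the number of slots left, and let $j_t=\lfloor k_t/2\rfloor$. In slot $t<n$, with $B_t=q_{t-1}+X_t$ nats waiting, $\EB$ sends
$$s_t=\min\left\{B_t,\ \frac{B_t+(k_t-1)a_t}{k_t}\right\}.$$
In slot $n$ it sends everything that is left. There are two versions:
\begin{align}
a_t&=j_t\log\E\,e^{X_1/j_t} &&\text{(i.i.d.\ arrivals, known distribution)},\label{eq:aknown}\\
a_t&=j_t\log\Big(\frac1t\sum_{i=1}^te^{X_i/j_t}\Big) &&\text{(exchangeable arrivals, unknown distribution)}.\label{eq:aemp}
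\end{align}

\subsection{Competitive Ratio Analysis of $\EB$}

The next proof is Kingman's martingale bound for queues \cite{kingman}. For version \eqref{eq:aemp}, we use the backward filtration of an exchangeable sequence, as in conformal e-testing \cite{vovk}.

\begin{lemma}\label{lem:eb}
In both versions, $E_{\EB}\le2\Gamma+2\sum_{t<n}\E(e^{a_t}-1)$.
\end{lemma}
\begin{IEEEproof}
Put $u_0=0$, and $u_t=q_t/(k_t-1)$ for $1\le t<n$. Then $B_t=k_tu_{t-1}+X_t$, and the definition of $\EB$ gives
\begin{equation}\label{eq:lindley}
u_t=\Big(u_{t-1}+\frac{X_t-a_t}{k_t}\Big)^+,\quad s_t\le a_t+u_t\quad(t<n),\qquad s_n=X_n+u_{n-1}.
\end{equation}
Let $\cG_t$ be the $\sigma$-field generated by $X_{t+1},\dots,X_n$, together with the unordered multiset $\{X_1,\dots,X_t\}$ in version \eqref{eq:aemp}. In both versions $\cG_t\subseteq\cG_{t-1}$, $X_t$ is $\cG_{t-1}$-measurable, and $a_t=j_t\log\E[e^{X_t/j_t}\mid\cG_t]$. Since $2j_t\le k_t$, Jensen's inequality gives $\E[e^{2(X_t-a_t)/k_t}\mid\cG_t]\le1$. So for fixed $t<n$,
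$$Z_l=\exp\Big(2\sum_{i=t-l+1}^t\frac{X_i-a_i}{k_i}\Big),\qquad l=0,\dots,t,$$
is a nonnegative supermartingale for the filtration $(\cG_{t-l})_l$, with $Z_0=1$. By \eqref{eq:lindley}, $e^{2u_t}=\max_lZ_l$. The maximal inequality gives $\PP(u_t>x\mid\cG_t)\le e^{-2x}$, and hence
\begin{equation}\label{eq:two}
\E[e^{u_t}\mid\cG_t]\le2 .
\end{equation}
Writing $e^{a+u}-1=(e^a-1)e^u+(e^u-1)$, we obtain
\begin{align*}
\E(e^{s_t}-1)&\le2\E(e^{a_t}-1)+\E(e^{u_t}-1)\qquad(t<n),\\
\E(e^{s_n}-1)&\le2w_1+\E(e^{u_{n-1}}-1).
\end{align*}
It remains to add the last terms. Since $a_i\ge0$, for $i<n$ we have
$$\E(e^{u_i}-e^{u_{i-1}})\le\E\big[e^{u_{i-1}}(e^{X_i/k_i}-1)\big]\le2\E(e^{X_i/k_i}-1)\le\frac{2w_{k_i}}{k_i}.$$
The second step uses \eqref{eq:two}, and the third uses \eqref{eq:wstatic} and the superadditivity of $e^x-1$. This increment occurs in the bounds for the $k_i$ slots $i,\dots,n$. So the last terms add up to at most $2\sum_{k\ge2}w_k$, which with $2w_1$ makes $2\Gamma$.
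\end{IEEEproof}

\subsection{Competitive Ratio Computation}

\begin{theorem}\label{thm:six}
With no fading and i.i.d.\ arrivals of known distribution, $\EB$ with \eqref{eq:aknown} satisfies $E_{\EB}\le6\,E_{\OPT}$.
\end{theorem}
\begin{IEEEproof}
By independence and \eqref{eq:wstatic}, $e^{a_t}-1=w_{j_t}$. Each value of $j_t$ occurs at most twice. Apply Lemmas \ref{lem:eb} and \ref{lem:opt}.
\end{IEEEproof}

\begin{theorem}\label{thm:exch}
With no fading and exchangeable $X_1,\dots,X_n$, $\EB$ with \eqref{eq:aemp}, which knows only $n$, satisfies $E_{\EB}\le250\,E_{\OPT}$.
\end{theorem}
\begin{IEEEproof}
Let $\psi(x)=e^x-1-x$. The function $g=\sqrt\psi$ is convex on $[0,\infty)$, because $2\psi\psi''-(\psi')^2=2e^x(\sinh x-x)\ge0$. Put $h_l=w_l-\mu$. If $\bar X_A$ is the average of the $X_i$ over a fixed set $A$ of $l$ slots, then $\E\,g(\bar X_A)^2=h_l$. Define $\hat h_j=\max_{l\le j}(l/j)^{3/2}h_l$. We have
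\begin{equation}\label{eq:env}
\sum_{j\le n}\hat h_j\le3\sum_{l\le n}h_l .
\end{equation}
Indeed, $h\mapsto\hat h$ is sublinear, and the nonincreasing sequence $h$ is a nonnegative combination of the sequences $\mathbf 1\{l\le L\}$. For these the left side is at most $L+\sum_{j>L}(L/j)^{3/2}\le3L$.

Fix $t<n$ and let $j=\min(t,j_t)$. Draw $j$ indices uniformly with replacement from $\{1,\dots,t\}$, independently of the input, and let $\xi$ be the average of the corresponding $X_i$. By the power mean inequality,
$$\E\,e^{a_t}\le\E\Big(\frac1t\sum_{i\le t}e^{X_i/j}\Big)^j=\E\,e^{\xi}=1+\mu+\E\,g(\xi)^2 .$$
Let $A_r$ be the set of indices drawn at least $r$ times, and let $p_r=|A_r|/j$. Then $\sum_rp_r=1$ and $\xi=\sum_rp_r\bar X_{A_r}$, where empty sets are omitted. Conditionally on the indices, convexity of $g$ and Minkowski's inequality bound the $L^2$ norm of $g(\xi)$ by
$$\sum_rp_r\,h_{|A_r|}^{1/2}\le\hat h_j^{1/2}\sum_rp_r^{1/4}.$$
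Since $j\le t$, we have $\E p_r\le\frac tj\binom jrt^{-r}\le1/r!$. Minkowski's and Jensen's inequalities, now over the indices, give
$$\E\,g(\xi)^2\le\hat h_j\Big(\sum_{r\ge1}(r!)^{-1/4}\Big)^2\le13.75\,\hat h_j ,$$
as the series equals $3.706\ldots$ Each value of $j$ arises from at most three slots $t$. By \eqref{eq:env} and $\Gamma=n\mu+\sum_lh_l$,
$$\sum_{t<n}\E(e^{a_t}-1)\le n\mu+9\cdot13.75\sum_lh_l\le124\,\Gamma .$$
Apply Lemmas \ref{lem:eb} and \ref{lem:opt}.
\end{IEEEproof}

{\it Discussion:} Algorithm $\EB$ does not need to learn the distribution, and in general it could not, since $w_k$ may be dominated by bursts too rare to have been seen. What matters in \eqref{eq:aemp} is that the average includes the current slot. A rare burst then raises the rate at once, and is mostly sent on arrival.

\section{Fading}

Assumption \ref{asm} holds throughout this section. With fading, a fixed share of the backlog cannot be sent in every slot, because some slots are far too expensive. We use water-filling instead, in blocks whose lengths halve as the deadline approaches. The block at distance about $2^i$ from the deadline will be paid for by the terms $w_k$ of $\Gamma$ with $k$ of order $2^i$, together with a geometrically decreasing share of the terms with smaller $k$.

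It would be natural to raise the water level to clear whatever the previous block left behind. That backlog, however, is often created by the last few slots of the block, so the first few $w_k$ would be charged once per block. We therefore give the backlog a \emph{second chance}: for one more block it uses only spare capacity. Data that survives this reveals an overload over a whole block, and can be charged to the right terms.

\subsection{Online Algorithm $\SC$}

Let $K=54$. If $n\le13$, all data is sent on arrival, which suffices by Remark \ref{rem:finite}. Otherwise, the last $13$ slots form the \emph{final phase}. The earlier slots are divided, going backwards in time, into blocks $0,1,\dots,I$. Block $i$ has $2K\cdot2^i$ slots, except that the earliest block $I$ may be shorter. Note that $2^I\le n$.

The per-slot budgets are $m_0=w_1$ and $m_i=\max(w_{2^i},m_{i-1}/4)$. By Lemma \ref{lem:opt}, $m_{i-1}/4\le m_i\le m_{i-1}$. Since $2^im_i\le2^iw_{2^i}+\frac12\,2^{i-1}m_{i-1}$,
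\begin{equation}\label{eq:budget}
\sum_{i=0}^I2^im_i\le2\sum_{i=0}^I2^iw_{2^i}\le4\Gamma .
\end{equation}
The \emph{base level} of block $i$ is
$$\lambda_i=\min\{\lambda>0:\ \lambda\min(F(\lambda),\mu)\ge Km_i\}.$$
The minimum is attained since $F$ is right continuous. In particular $F(\lambda_i)>0$, so for $x\ge0$ we can define $y_i(x)\ge0$ by
$$\int_0^{y_i(x)}F(\lambda_ie^v)\,dv=x .$$
Because
\begin{equation}\label{eq:incr}
r_t(\lambda e^y)-r_t(\lambda)=\int_0^y\mathbf 1\{c_t\le\lambda e^v\}\,dv,
\end{equation}
raising the level from $\lambda_i$ to $\lambda_ie^{y_i(x)}$ adds $x$ to the mean rate of a slot.

During block $i$, waiting data is \emph{fresh} if it arrived in block $i$, \emph{recent} if it arrived in block $i+1$, and \emph{overdue} if it arrived earlier. Algorithm $\SC$ works as follows.
\begin{enumerate}
\item At the start of block $i$, let $Q_i$ be the amount of overdue data. Set $x_i=Q_i/(24\cdot2^i)$ and $\Lambda_i=\lambda_ie^{y_i(x_i)}$.
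\item In each slot $t$ of block $i$, use a \emph{base allowance} of $r_t(\lambda_i)$ nats for fresh data first and for recent data next. Use an \emph{extra allowance} of $r_t(\Lambda_i)-r_t(\lambda_i)$ nats for overdue data. An allowance for which no data is waiting is left unused.
\item In each slot of the final phase, send the new arrival and $1/13$ of the backlog with which the phase began.
\end{enumerate}
Step 3 ensures that the deadline is always met. The three classes only determine the rates, and the bits themselves can leave in order of arrival.

\subsection{Competitive Ratio Analysis of $\SC$}

\begin{lemma}\label{lem:level}
The base levels satisfy:
\begin{enumerate}
\item[(a)] $\lambda_i\le\lambda_{i-1}\le4\lambda_i$;
\item[(b)] $\min\{\E(\lambda_i-c_1)^+,\ \lambda_i\mu\}\le Km_i$;
\item[(c)] $(1-F(\lambda_ie^v))^{2^i}\le e^{-v}/K$ for $v\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
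Part (a) holds since $\min(F,\mu)$ is nondecreasing and $m_i\le m_{i-1}\le4m_i$. For (b), use $\E(\lambda-c_1)^+\le\lambda F(\lambda)$ for $\lambda<\lambda_i$, and let $\lambda\uparrow\lambda_i$. For (c), note that if $c_1,\dots,c_k>\lambda$, then $S_k(\ell)=X_1+\dots+X_k$ for all $\ell\le\lambda$. As the arrivals are independent of the gains, $w_k\ge\lambda\mu(1-F(\lambda))^k$. Take $k=2^i$ and $\lambda=\lambda_ie^v$, and use $\lambda_i\mu\ge Kw_{2^i}$.
\end{IEEEproof}

The mean extra energy per slot needed to add $x$ to the mean rate is
\begin{equation}\label{eq:phi}
\phi_i(x)=\E\big[(\lambda_ie^{y_i(x)}-c_1)^+-(\lambda_i-c_1)^+\big]
=\int_{\lambda_i}^{\lambda_ie^{y_i(x)}}\!F(\ell)\,d\ell
=\lambda_i\int_0^xe^{y_i(z)}\,dz .
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\phi_i$ is convex and increasing, with $\phi_i(0)=0$. For $x,z\ge0$:
\begin{enumerate}
\item[(a)] $\phi_i(x)\ge\lambda_i(e^x-1)$ and $\phi_{i-1}(x)\le4\phi_i(x)$;
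\item[(b)] $\phi_i(4x)\le4e^{3y_i(x)}\phi_i(x)$;
\item[(c)] $1+\dfrac{\phi_i(x+z)}{Km_i}\le\Big(1+\dfrac{\phi_i(x)}{Km_i}\Big)\Big(1+\dfrac{\phi_i(z)}{Km_i}\Big)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $y_i$ is the inverse of a convex increasing function that vanishes at $0$. So it is increasing, concave and subadditive, and $\phi_i$ is convex by the last form in \eqref{eq:phi}. We have $y_i(x)\ge x$ because $F\le1$, and $y_{i-1}\le y_i$ because $\lambda_{i-1}\ge\lambda_i$. With $\lambda_{i-1}\le4\lambda_i$, this gives (a). Part (b) follows from $y_i(4z)\le y_i(z)+3y_i(x)$ for $z\le x$.

For (c), subadditivity gives $\phi_i(x+z)-\phi_i(x)\le e^{y_i(x)}\phi_i(z)$. The middle form in \eqref{eq:phi} gives $\phi_i(x)\ge\lambda_iF(\lambda_i)(e^{y_i(x)}-1)$, so $e^{y_i(x)}\le1+\phi_i(x)/(Km_i)$. Combine the two bounds.
\end{IEEEproof}

The next lemma links $\phi_i$ to the offline energy. A window that is overloaded tends to have poor gains. On average, it is therefore no more expensive to clear the overload on a typical channel than within the window.

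\begin{lemma}\label{lem:harris}
Let $T_1,\dots,T_N$ be independent copies of $S_{2^i}(\lambda_i)^+/2^i$. Then
$$\E\,\phi_i(T_1+\dots+T_N)\le Km_i\,(e^{N/K}-1).$$
\end{lemma}
\begin{IEEEproof}
Write $j=2^i$ and $\lambda=\lambda_i$. Let $\rho(\ell)=\E[r_1(\ell)-r_1(\lambda)]$ for $\ell\ge\lambda$, and $\rho(\ell)=0$ for $\ell<\lambda$. Then
\begin{equation}\label{eq:hinge}
\phi_i(x)=\int_0^\infty(x-\rho(\ell))^+\,d\ell,
\end{equation}
since both sides vanish at $0$ and have derivative $\lambda e^{y_i(x)}$. We claim that for all $\ell>0$,
\begin{equation}\label{eq:claim}
\E\big(S_j(\lambda)-j\rho(\ell)\big)^+\le\E\,S_j(\ell)^+ .
\end{equation}
For $\ell<\lambda$ this holds because $S_j(\lambda)\le S_j(\ell)$. For $\ell\ge\lambda$, let $\Delta=S_j(\lambda)-S_j(\ell)$ and $A=\{S_j(\lambda)>j\rho(\ell)\}$. By \eqref{eq:incr}, $\Delta$ is a bounded function of $c_1,\dots,c_j$ alone, is nonincreasing in each of them, and has mean $j\rho(\ell)$. For fixed arrivals, $\mathbf 1_A$ is nondecreasing in each $c_t$. Harris's inequality \cite{harris} states that a nonincreasing and a nondecreasing function of independent variables have nonpositive covariance. Applied conditionally on the arrivals, it gives $\E[\Delta\mathbf 1_A]\le j\rho(\ell)\PP(A)$. Hence
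$$\E\,S_j(\ell)^+\ge\E[(S_j(\lambda)-\Delta)\mathbf 1_A]\ge\E[(S_j(\lambda)-j\rho(\ell))\mathbf 1_A],$$
which is \eqref{eq:claim}.

Dividing \eqref{eq:claim} by $j$ and integrating, we get $\E\phi_i(T_1)\le w_j\le m_i$. By Lemma \ref{lem:phi}(c) and independence,
$$1+\frac{\E\phi_i(T_1+\dots+T_N)}{Km_i}\le\Big(1+\frac1K\Big)^N\le e^{N/K}.$$
\end{IEEEproof}

We can now quantify the second chance. For $1\le i\le I$, let $R_i$ be the amount of data from block $i$ that is still waiting at the end of block $i-1$. Put $R_{I+1}=0$.

\begin{lemma}\label{lem:second}
For $1\le i\le I$, \ $\E\,\phi_i\big(R_i/(3\cdot2^i)\big)\le\frac23(e-1)Km_i$.
\end{lemma}
\begin{IEEEproof}
Let $a=K2^i$ be the length of block $i-1$. Number the $3a$ slots of blocks $i-1$ and $i$ backwards from the end of block $i-1$. If block $i$ is short, complete the list with independent copies. Let $S_k$ and $W_k$ be as in Lemma \ref{lem:kac} for the increments $X_t-r_t(\lambda_i)$ in this order.

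Suppose first that block $i-1$ also used base level $\lambda_i$. By the queue recursion $q\mapsto(q+X_t-r_t(\lambda_i))^+$, at most $W_{3a}$ nats from the two blocks would remain at its end. Exactly $W_a$ of these would be from block $i-1$, since fresh data has priority. The actual base level is $\lambda_{i-1}\ge\lambda_i$. The total allowance that fresh data leaves to recent data is the maximum of $\sum_t(r_t(\lambda_{i-1})-X_t)$ over initial segments of block $i-1$, including the empty one, and this is nondecreasing in the level. Therefore $R_i\le W_{3a}-W_a$.

For $z\ge0$, let $W^z_k$ be defined like $W_k$ after subtracting $z/(3a)$ from every increment. Then $W^z_{3a}\ge W_{3a}-z$ and $W^z_a\le W_a$, so $(R_i-z)^+\le W^z_{3a}-W^z_a$. Both parts of Lemma \ref{lem:kac} now give
$$\E(R_i-z)^+\le\sum_{k=a+1}^{3a}\E\Big(\frac{S_k}k-\frac z{3a}\Big)^+\le2a\,\E\Big(\frac{S_a}a-\frac z{3a}\Big)^+=\frac23\,\E(3S_a-z)^+ .$$
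By \eqref{eq:hinge}, it follows that $\E\phi_i(R_i/(3\cdot2^i))\le\frac23\E\phi_i(S_a^+/2^i)$. Split $S_a$ into $K$ sums of length $2^i$, and apply Lemma \ref{lem:harris} with $N=K$.
\end{IEEEproof}

We say that block $i$ \emph{fails} if its total extra allowance is less than $Q_i$. A failure is costly when the level has been raised a lot, but it is then also unlikely.

\begin{lemma}\label{lem:fail}
Given the input before block $i$, the block fails with probability at most $K^{-6}e^{-3y_i(x_i)}$.
\end{lemma}
\begin{IEEEproof}
We may assume $Q_i>0$, so the block has its full length $108j$, where $j=2^i$. Let $y=y_i(x_i)$ and
$$\sigma_t=\frac2y\int_{y/2}^y\mathbf 1\{c_t\le\lambda_ie^v\}\,dv\in[0,1].$$
Within the block these are conditionally i.i.d., with mean $p\ge F(\lambda_ie^{y/2})>0$. By \eqref{eq:incr}, the extra allowance of slot $t$ is at least $y\sigma_t/2$. Since $F$ is nondecreasing, $Q_i=24j\int_0^yF(\lambda_ie^v)\,dv\le24jyp$. Failure thus implies $\sum_t\sigma_t<48jp$. This has probability $0$ if $p=1$.

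Otherwise, let $\nu=-\log(1-p)$ and $\theta=\nu/p$. Then $\theta=\frac\nu2+\frac\nu2\coth\frac\nu2\ge\frac\nu2+1$. By convexity,
$$\E\,e^{-\theta\sigma_t}\le1-p+pe^{-\theta}\le e^{-\nu/2}\big(\sqrt{1-p}+p/2\big)\le e^{-\nu/2}.$$
By Markov's inequality, the failure probability is at most $e^{48jp\theta-54j\nu}=(1-p)^{6j}$. Lemma \ref{lem:level}(c) with $v=y/2$ completes the proof.
\end{IEEEproof}

\subsection{Competitive Ratio Computation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, for every deadline $n$ and every pair of distributions,
$$E_{\SC}\le1.3\times10^5\;E_{\OPT}.$$
\end{theorem}
\begin{IEEEproof}
Let $Q_{-1}$ be the amount of data from blocks $i\ge1$ that is waiting when the final phase begins. Put $x_{-1}=Q_{-1}/12$ and $\phi_{-1}=\phi_0$. Define $U_i=2^i\,\E\phi_i(x_i)$ for $-1\le i\le I$, so that $U_I=0$.

\emph{Overdue data.} For $0\le i\le I$ we have $Q_{i-1}\le Q_i\mathbf 1\{i\text{ fails}\}+R_{i+1}$, that is,
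$$x_{i-1}\le\frac12\cdot4x_i\mathbf 1\{i\text{ fails}\}+\frac12\cdot\frac{R_{i+1}}{3\cdot2^{i+1}} .$$
By convexity and Lemma \ref{lem:phi}(a),
$$U_{i-1}\le2^i\,\E\big[\phi_i(4x_i)\mathbf 1\{i\text{ fails}\}\big]+2^{i+2}\,\E\,\phi_{i+1}\Big(\frac{R_{i+1}}{3\cdot2^{i+1}}\Big),$$
where the last term is absent for $i=I$. The first term is at most $4K^{-6}U_i$ by Lemmas \ref{lem:phi}(b) and \ref{lem:fail}. The second is at most $\frac43(e-1)K\,2^{i+1}m_{i+1}$ by Lemma \ref{lem:second}. So all $U_i$ are finite. Summing over $i$ and using \eqref{eq:budget},
\begin{equation}\label{eq:U}
\sum_{i=-1}^IU_i\le\frac{\frac43(e-1)K\cdot4\Gamma}{1-4K^{-6}}\le9.2K\,\Gamma .
\end{equation}

\emph{Energy in the blocks.} Suppose slot $t$ of block $i$ uses $b_t\le r_t(\lambda_i)$ of its base allowance. By convexity its energy is at most
$$c_t(e^{b_t}-1)+\big[(\Lambda_i-c_t)^+-(\lambda_i-c_t)^+\big].$$
The level $\Lambda_i$ is fixed before the block starts. So by \eqref{eq:phi}, the bracketed terms of the block have total mean at most $2KU_i$. The first term is at most $(\lambda_i-c_t)^+$, and also at most $\lambda_ib_t$. The base allowance serves only data from blocks $i$ and $i+1$, so $\E\sum_tb_t\le6K2^i\mu$. By Lemma \ref{lem:level}(b), the first terms have total mean at most $6K^2\,2^im_i$.

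\emph{Energy in the final phase.} The phase begins with backlog $Q=12x_{-1}+Y$, where $Y$ is the waiting data from block $0$. As $Q$ is independent of the input during the phase, the expected energy of the phase is
$$13w_1+13\,\E[c_1e^{X_1}]\;\E(e^{Q/13}-1).$$
The definition of $\lambda_0$ gives $w_1\le\lambda_0/K$ and $\E c_1\le w_1/\mu\le\lambda_0/K$. Hence $\E[c_1e^{X_1}]=w_1+\E c_1\le2\lambda_0/K$. By Lemma \ref{lem:phi}(a) and convexity,
$$13\lambda_0(e^{Q/13}-1)\le13\,\phi_0(Q/13)\le12\,\phi_0(x_{-1})+\phi_0(Y).$$
Now $Y$ is at most the sum of $(X_t-r_t(\lambda_0))^+$ over the at most $2K$ slots of block $0$. Lemma \ref{lem:harris} gives $\E\phi_0(Y)\le(e^2-1)Kw_1$. So the phase costs at most
$$13w_1+\frac{48}KU_{-1}+2(e^2-1)w_1\le26w_1+U_{-1}.$$

Adding the parts, and using \eqref{eq:budget} and \eqref{eq:U},
$$E_{\SC}\le\big(24K^2+18.4K^2+26\big)\Gamma<1.3\times10^5\,\Gamma .$$
The theorem follows from Lemma \ref{lem:opt}.
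\end{IEEEproof}

{\it Discussion:} For a single packet that is present from the start, no such bound holds, as the example in \cite[Theorem 2.3]{lm} shows. An online algorithm is sometimes caught by a deep fade near the deadline, which the offline algorithm foresees and avoids. When data keeps arriving independently of the channel, the offline algorithm has to transmit in those fades too. This is the content of Lemma \ref{lem:level}(c), and it is what pays for the failures.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
No constant smaller than $2$ is possible in Theorem \ref{thm:main}, for any online algorithm. Moreover, in each of the following settings there are input distributions for which every online algorithm has the stated ratio, even if it knows the distribution.
\begin{enumerate}
\item[(a)] No fading, $n=2$, and arrivals that are independent but not identically distributed: arbitrarily large.
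\item[(b)] No fading and stationary Markov arrivals, or constant arrivals and stationary Markov gains: at least $n/4$.
\item[(c)] I.i.d.\ pairs $(X_t,c_t)$ with $X_t$ dependent on $c_t$: at least $n/9$.
\item[(d)] No fading and i.i.d.\ arrivals, with $e^s-1$ replaced by a suitable convex nondecreasing function: at least $n/72$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $V_0=\infty$ and $V_k=\E\min(c_1,V_{k-1})$. If the pairs are i.i.d.\ and the energy is lowered to $c_ts$, backward induction shows that a nat of backlog with $k$ unseen slots left costs $V_k$. So every online algorithm has
\begin{equation}\label{eq:linear}
E_{\ALG}\ge\sum_t\E\big[X_t\min(c_t,V_{n-t})\big].
\end{equation}
Let $X_t=x$ be constant and $c_t$ uniform on $(0,1)$. Then $V_1=1/2$ and $V_k=V_{k-1}-V_{k-1}^2/2$, which gives the classical limit $kV_k\to2$. By \eqref{eq:linear}, $E_{\ALG}\ge x\sum_{k\le n}V_k$. Sending each arrival in the best remaining slot gives $E_{\OPT}\le xe^{nx}\sum_{k\le n}1/(k+1)$. Letting $x\to0$ and then $n\to\infty$ proves the first claim.

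(a) We put a distribution on the example of \cite[Remark 1]{dv}. Let $X_1=4b$. Let $X_2=4b$ with probability $e^{-2b}$, and $X_2=0$ otherwise. Then $E_{\OPT}\le4e^{2b}$. Sending $s$ nats in slot $1$ leads to expected energy at least $e^s+e^{6b-s}-2\ge2e^{3b}-2$. Let $b\to\infty$.

(b) Let $J_t$ be the stationary chain on $\{0,\dots,n\}$ that moves from $j<n$ to $j+1$ or $0$ with equal probability, and from $n$ to $0$. Its distribution is $\pi_j=\pi_02^{-j}$. Let $X_t=\log(2^{J_t}H)$ if $J_t\ge1$, and $X_t=0$ otherwise. We let $H\to\infty$ with $n$ fixed.

Offline, a run of positive states that reaches the deadline is sent on arrival, with energy at most $2^{J_n+1}H$. Every other run is followed by a slot with no arrival, to which it passes a fraction $1/n$ of the data of each of its slots. The rates in these slots are at most $(1-1/n)\log(2^nH)$. Hence $E_{\OPT}\le2\pi_0nH+o(H)$.

Online, let $M_t=2^{J_t}H\,\mathbf 1\{1\le J_t\le t\}$. For $t\le n$ this is a submartingale, and $\E M_t=\pi_0Ht$. Since $M_t$ is $0$ or $e^{X_t}$, convexity gives $e^{s_t}-1\ge M_t-1+M_t(s_t-X_t)$. The sum
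$$\sum_tM_t(s_t-X_t)=\sum_{t<n}q_t(M_{t+1}-M_t)$$
has nonnegative mean, because $q_t\ge0$ is determined by time $t$. So $E_{\ALG}\ge\pi_0Hn(n+1)/2-n$, and the ratio exceeds $n/4$ for large $H$.

For Markov gains, take $c_t=e^{X_t}$ with $X_t$ as above, and let a constant amount $x\ge\log(2^nH)$ arrive in each slot. Adding $x-X_t$ to the offline rates above gives $E_{\OPT}\le e^x(2\pi_0nH+o(H))$. Online, use $c_t(e^{s_t}-1)\ge e^xM_t(1+s_t-x)-c_t$ in the same way, and let $x\to\infty$.

(c) Let $(X_t,c_t)$ be uniform on $\{(1/n,1),\,(0,3^{-n}),\,(0,3^n)\}$. Then $V_k\ge3^{n-k}\ge1$, so $E_{\ALG}\ge1/3$ by \eqref{eq:linear}. Offline, each arrival waits for a later slot with $c_t=3^{-n}$ if there is one, and is sent at once otherwise. All rates are at most $1$, where $e^s-1\le2s$. So
$$E_{\OPT}\le2\Big(3^{-n-1}+\frac1{3n}\sum_{k\ge0}(2/3)^k\Big)\le\frac3n .$$

(d) Let $X_t$ be uniform on $\{0,1\}$, and let the energy be $(s-2/3)^++n2^n(s-1)^+$. Offline, serve the newest data first at rate $2/3$, and move any data that would miss the deadline to its arrival slot. No rate then exceeds $1$, so the energy equals the amount moved. By Lemma \ref{lem:kac} and Hoeffding's inequality, its mean is at most $\frac13\sum_{k\ge1}e^{-k/18}\le6$.

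Online, all arrivals after slot $t$ equal $1$ with conditional probability at least $2^{-n}$, and then $\sum_{i>t}(s_i-1)^+\ge q_t$. So $E_{\ALG}\ge n\,\E q_t$ for every $t$. Also $(s_t-2/3)^+\ge X_t/3-q_t$. Summing gives $E_{\ALG}\ge n/6-E_{\ALG}$, that is, $E_{\ALG}\ge n/12$.
\end{IEEEproof}

By the argument of Remark \ref{rem:finite}, the linear order in (b), (c) and (d) is tight.

\section{Grid + Energy Harvesting}

Suppose that the transmitter also harvests energy, and that only grid energy is paid for, as in \cite{gzn,dv}. The harvesting process and the battery capacity may be arbitrary. Let $\eta$ be the expected total harvest, including any initial charge. As before, $E_{\OPT}$ is the offline energy without harvesting. Following \cite[Assumption 1]{dv}, we require that the harvest covers at most a fixed fraction of it.

\begin{corollary}
Suppose $\eta\le(1-1/m)E_{\OPT}<\infty$ for some $m\ge1$. Under the hypotheses of Theorem \ref{thm:six}, \ref{thm:exch} or \ref{thm:main}, the corresponding algorithm has competitive ratio at most $6m$, $250m$ or $1.3\times10^5m$, respectively, for expected grid energy.
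\end{corollary}
\begin{IEEEproof}
Every feasible schedule draws at least $E_{\OPT}-\eta\ge E_{\OPT}/m$ from the grid in expectation. The online algorithm draws at most its total energy.
\end{IEEEproof}

\section{Conclusions}

On a slotted Gaussian channel with a common deadline, and with independent i.i.d.\ arrivals and gains of known distributions, complete knowledge of the future saves at most a constant factor in expected energy. Without fading, neither the number of packets nor the distribution has to be known, provided that the arrivals are exchangeable. Two questions remain open. The first is the best constant with fading, which we have only placed between $2$ and $1.3\times10^5$. The second is whether a constant is achievable with fading when the two distributions are unknown.

\end{document}
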